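# When does aggregation give the convex hull of a conic quadratic and a quadratic inequality?

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the closed convex hull of a strictly feasible set defined by one conic quadratic and one quadratic inequality. Modaresi and Vielma, and Burer and Kılınç-Karzan, gave sufficient conditions under which two aggregated inequalities describe this hull. We identify the strongest relaxation of this kind and prove, with no further assumption, that it is exact for every linear objective that is bounded on it, and that it equals the hull if and only if the two sets have the same recession cone. When the quadratic parts of the constraints have no common linear factor, we reduce this criterion to five conditions. Finally, for non-strict inequalities, suppose that the relaxation contains no line and that the two quadrics have a reduced and irreducible intersection. We show that either two inequalities describe the hull, or one further inequality completes the description, or no finite system of quadratic inequalities in the original variables describes it.

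**Keywords** Quadratic inequality, Conic quadratic inequality, Aggregation, Convex hull

## 1 Introduction

Many cuts for mixed integer conic quadratic programming come from convexifying the intersection of a conic quadratic set with a nonconvex quadratic inequality. Split cuts and other intersection cuts are examples [5]. A natural tool is aggregation, that is, taking convex combinations of the constraints. Yıldıran [11] proved that two aggregations describe the convex hull of two strict quadratic inequalities. Modaresi and Vielma [6] adapted this result to a conic quadratic and a quadratic inequality. Their description is exact under a containment assumption, and for non-strict inequalities they add a topological assumption. Burer and Kılınç-Karzan [3] independently obtained exactness under other sufficient conditions.

Later work has concentrated on systems of more quadratics. Dey, Muñoz and Serrano [4] and Blekherman and Dunbar [2] treat three inequalities. Blekherman, Dey and Sun [1] treat any number under hidden hyperplane convexity, and their result for closed sets needs no topological assumption. A conic inequality consists of a quadratic inequality and a linear one, so these results reach our setting only under additional hypotheses on three functions. Wang and Kılınç-Karzan [10] study exactness of a different relaxation, the semidefinite one, and Santana and Dey [9] convexify one quadratic equation over a polytope using additional variables.

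In this paper we replace the sufficient conditions of [3, 6] by a characterization. For a strictly feasible set with closed convex hull $G$, we define a relaxation $R$ by two conic quadratic inequalities. It is contained in the relaxations of [3, 6], sometimes strictly. We prove the following.

- $R$ is the closure of the sum of $G$ and the recession cone of $R$. Thus minimizing a linear function over $R$ is either unbounded or exact (Theorem 1).
- Each of five conditions implies $G=R$. One of them must hold if $G=R$ and the quadratic parts of the constraints have no common linear factor (Theorem 2). In particular, the topological assumption of [6] can be deleted and its containment assumption can be weakened.
- Suppose that the inequalities are non-strict, $G\ne R$, and $R$ contains no line. In one special configuration a third inequality yields $G$. Outside it, and under an irreducibility assumption, no finite system of quadratic inequalities yields $G$ (Theorem 3).

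The last statement concerns the original variables. We make no claim about extended formulations.

Section 2 fixes notation and recalls earlier results. Section 3 characterizes exactness, and Section 4 studies the hull when exactness fails. Section 5 gives examples and compares our results with [3, 6].

## 2 Notation, preliminaries, and existing convex hull results

For a symmetric matrix $M$ we write $M(y)=y^TMy$, and $\pi^-(M)$ is its number of negative eigenvalues. We put $\hat x=(x,1)$, and $x_0$ denotes the last coordinate of $\mathbb R^{n+1}$. The recession cone of a closed convex set $S$ is $S_\infty$.

### 2.1 Preliminaries

Let
$$K=\{x\in\mathbb R^n:\|A_0x-d_0\|_2\le a_0^Tx-g_0\},\qquad q_0(x)=\|A_0x-d_0\|_2^2-(a_0^Tx-g_0)^2,$$
and let $q_1$ be any polynomial of degree at most two. Write $q_i(x)=\mathcal P_i(\hat x)$, and let $Q_i$ be the leading $n\times n$ block of $\mathcal P_i$. For $\lambda\in[0,1]$ set $q_\lambda=(1-\lambda)q_0+\lambda q_1$, and define $\mathcal P_\lambda$ and $Q_\lambda$ likewise.

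**Throughout, we assume strict feasibility:** there is $\bar x\in K$ with $q_0(\bar x)<0$ and $q_1(\bar x)<0$.

The letter $C$ denotes either the *non-strict set* $\{x\in K:q_1(x)\le0\}$ or the closure of the *strict set* $\{x\in K:q_0(x)<0,\ q_1(x)<0\}$. In both cases $C$ contains every $x\in K$ with $q_1(x)<0$. We put $G=\overline{\operatorname{conv}}(C)$. In the second case, the convex hull of the strict set is $\operatorname{int}G$.

If $\pi^-(M)=1$ and $M(w)<0$, the *branch* of $M$ through $w$ is
$$B=\{y:M(y)\le0,\ w^TMy\le0\}.$$
In suitable coordinates $y=(t,u,v)$ we have $M(y)=\|u\|_2^2-t^2$ and $B=\{\|u\|_2\le t\}$. This shows the following facts.

- $\{M\le0\}=B\cup-B$ and $B\cap-B=\operatorname{null}(M)$.
- $\operatorname{int}B$ is the connected component of $\{M<0\}$ containing $w$, and any of its points can replace $w$.
- The smallest face of $B$ containing $y\in\partial B$ is $\mathbb R_+y+\operatorname{null}(M)$.
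- On the hyperplane $w^TMy=0$, the form $M$ is nonnegative and vanishes only on $\operatorname{null}(M)$.

As in [6, 11], let
$$E=\{\lambda\in[0,1]:\pi^-(\mathcal P_\lambda)=1\},\qquad D=\{\lambda\in[0,1]:Q_\lambda\succeq0\}.$$
For $\lambda\in E$, let $\mathcal K_\lambda$ be the branch of $\mathcal P_\lambda$ through $(\bar x,1)$, and let $K_\lambda=\{x:\hat x\in\mathcal K_\lambda\}$. Each $K_\lambda$ is given by one conic quadratic inequality, and $K_0=K$. Since $q_0=0$ on $\partial K$, for $\lambda>0$ we have
$$q_1\le0\ \text{ on }\partial K\cap K_\lambda,\qquad q_1<0\ \text{ on }\partial K\cap\operatorname{int}K_\lambda. \tag{1}$$

The next lemma is the hyperplane argument used in [1, 4, 11].

**Lemma 1** *Let $M_0(w)<0$ and $M_1(w)<0$, and let $\varphi$ be a linear form with $\varphi(w)>0$. Suppose that no $y\in\ker\varphi$ makes both $M_0(y)$ and $M_1(y)$ negative. Then some convex combination $M$ of $M_0,M_1$ has $\pi^-(M)=1$, and its branch $B$ through $w$ satisfies*
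$$\{y:M(y)\le0,\ \varphi(y)>0\}\subseteq B\subseteq\{\varphi\ge0\}.$$

*Proof* Yuan's lemma [12] states that if $\max\{M_0,M_1\}\ge0$ on a subspace, then some convex combination $M$ is positive semidefinite there. Apply it to $\ker\varphi$. Since $M(w)<0$, we get $\pi^-(M)=1$. The connected set $\operatorname{int}B$ misses $\ker\varphi$, so $\varphi\ge0$ on $B$ and $\varphi\le0$ on $-B$. □

We also use standard facts on closed convex hulls (see [8, Section 18]). Extreme points of $G$ lie in $C$. If $G$ contains no line and has only one exposed point $p$, then $G=p+G_\infty$.

Let $\mathcal A$ be the cone of limits of sequences $t_kx_k$ with $x_k\in C$ and $t_k\downarrow0$. It is closed, and $\mathcal A\subseteq G_\infty\cap\{Q_1\le0\}$. Moreover,
$$G_\infty=\operatorname{conv}(\mathcal A)\quad\text{if some linear form is positive on }\mathcal A\setminus\{0\}. \tag{2}$$
Indeed, $\operatorname{conv}(\mathcal A)$ is then closed, and such forms are dense in its dual cone. Each of them is bounded below on $C$, hence nonnegative on $G_\infty$.

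### 2.2 Existing results

For the non-strict set, Modaresi and Vielma [6, Corollary 2] assume $C=\overline{\operatorname{int}C}$ and obtain a relaxation given by two sets $K_\lambda$. It equals $G$ under the containment assumption
$$\{y\in\mathcal K_0:\mathcal P_1(y)\le0\}\subseteq\{x_0\ge0\}. \tag{3}$$

Burer and Kılınç-Karzan [3, Theorem 1] assume that $\mathcal P_0$ is indefinite and that $\mathcal P_1$ is definite on $\operatorname{null}(\mathcal P_0)$. They obtain a relaxation $K\cap K_s$, where $s$ is determined by the first singular member of the pencil. For $s<1$ they prove exactness under two more conditions. Their Condition 4 asks that $\mathcal P_1$ be negative somewhere on $\operatorname{null}(\mathcal P_s)$. Their Condition 5 asks that this happen at a point with $x_0=0$, or that $Q_1\le0$ on $(K\cap K_s)_\infty$.

## 3 Conic quadratic characterization of closed convex hulls

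### 3.1 The strongest aggregated relaxation

In the spirit of the good aggregations of [1], define
$$\Lambda=\{\lambda\in E:C\subseteq K_\lambda\},\qquad\beta=\max\Lambda,\qquad R=K\cap K_\beta.$$
Let $L=\{d:\mathcal P_\beta(d,0)=0\}$, which is the lineality space of $K_\beta$.

**Proposition 1** *The maximum $\beta$ exists, and $G\subseteq R\subseteq K_\lambda$ for every $\lambda\in\Lambda$.*

*Proof* We have $0\in\Lambda$. Since $q_\lambda(\bar x)<0$, membership in $\Lambda$ means that $\pi^-(\mathcal P_\lambda)\le1$ and $(\bar x,1)^T\mathcal P_\lambda\hat x\le0$ for all $x\in C$. Both conditions are closed in $\lambda$, so $\beta$ exists. Clearly $G\subseteq R$.

If $x\in R$, then $q_0$ and $q_\beta$ are negative on the segment $[\bar x,x)$. Hence so is $q_\lambda$ for $\lambda\le\beta$. For $\lambda\in\Lambda$, connectedness gives $x\in K_\lambda$. □

Thus $R$ is contained in the relaxations of Section 2.2. The next lemma uses a perturbation argument like that of [3].

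**Lemma 2** *If $\beta<1$, there is $z\in\operatorname{null}(\mathcal P_\beta)$ with $\mathcal P_1z\ne0$ and $\mathcal P_1(z)\le0$.*

*Proof* Let $N=\operatorname{null}(\mathcal P_0)\cap\operatorname{null}(\mathcal P_1)$ and $\varphi(y)=-(\bar x,1)^T\mathcal P_\beta y$. If no such $z$ exists, then $\mathcal P_1$ is positive on $\operatorname{null}(\mathcal P_\beta)\setminus N$. For small $\varepsilon>0$, the form $\mathcal P_\beta+\varepsilon\mathcal P_1$ is then positive on $\ker\varphi\setminus N$.

Put $\lambda=(\beta+\varepsilon)/(1+\varepsilon)>\beta$. Then $\lambda\in E$, and $\varphi<0$ on $-\mathcal K_\lambda\setminus N$. As $\varphi(\hat x)\ge0$ and $q_\lambda(x)\le0$ on $C$, we get $\lambda\in\Lambda$, a contradiction. □

Consequently $\beta=1$ or $\det\mathcal P_\beta=0$. For the non-strict set, each candidate can be tested by minimizing a linear function over two conic quadratic constraints, as follows.

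**Proposition 2** *For the non-strict set, $\beta$ is the largest $\lambda\in E$ such that every $x\in K$ with $\hat x\in-\mathcal K_\lambda$ lies in $K_\lambda$.*

*Proof* Every such $\lambda$ lies in $\Lambda$. It remains to show that $\beta$ has this property, which is clear if $\beta\in\{0,1\}$.

Otherwise, suppose that the convex set $W=\{x:\hat x\in-\mathcal K_\beta\setminus\operatorname{null}(\mathcal P_\beta)\}$ meets $K$. A point of $W\cap\partial K$ would lie in $C\setminus K_\beta$. Hence $W\subseteq\operatorname{int}K$.

Take $z$ from Lemma 2, signed so that its last coordinate $z_0$ is nonnegative. Then $\mathcal P_0z\ne0$ and $\mathcal P_0(z)\ge0$. For $x\in W$ and $t\ge0$, the vector $\hat x+tz$ is a positive multiple of the lift of a point of $W$. Therefore $z\in\mathcal K_0$. If $z_0=0$, the same argument gives $-z\in\mathcal K_0$, contradicting $\mathcal P_0z\ne0$.

So we may take $z=\hat p$ with $p\in\partial K$. But $2p-\bar x\in W\subseteq K$ and $\bar x\in\operatorname{int}K$, which forces $p\in\operatorname{int}K$. □

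### 3.2 Exactness up to recession directions

The key step shows that a valid inequality can cut $R$ only in an unbounded part.

**Lemma 3** *Let $\gamma\in\Lambda$, and let $\ell(x)=c^Tx-c_0$ be positive on $C$ and negative somewhere on $R$. Then $K_\gamma\cap\{\ell\le0\}\subseteq K$, and there is $r$ with $c^Tr=0$ and $(r,0)\in\operatorname{int}\mathcal K_\gamma$.*

*Proof* The inclusion is trivial for $\gamma=0$. For $\gamma>0$, the convex set $\operatorname{int}K_\gamma\cap\{\ell<0\}$ meets $\operatorname{int}K$ by Proposition 1. It misses $\partial K$, since by (1) a common point would lie in $C$. So it lies in $K$, and so does its closure $K_\gamma\cap\{\ell\le0\}$. This closure misses $C$, so $q_1\ge0$ on it.

Let $\varphi(x,x_0)=c^Tx-c_0x_0$ and $U=\operatorname{int}\mathcal K_\gamma\cap\ker\varphi$. The convex cone $U$ contains a point with $x_0>0$, because $\ell$ changes sign on $\operatorname{int}K_\gamma$.

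Suppose that $U$ has no point with $x_0=0$. Then $x_0>0$ throughout $U$, and therefore $\mathcal P_1\ge0$ on
$$U\cup-U=\{y\in\ker\varphi:\mathcal P_\gamma(y)<0\}.$$
Lemma 1, applied to $\mathcal P_\gamma$ and $\mathcal P_1$, yields $\lambda\in E$ with $C\subseteq K_\lambda\subseteq\{\ell\ge0\}$. By Proposition 1, $\ell\ge0$ on $R$, a contradiction. □

**Theorem 1** *If $c^Tx$ is bounded below on $R$, then $\inf_Rc^Tx=\inf_Cc^Tx$. Moreover,*
$$R=\overline{G+R_\infty}.$$
*In particular, $G=R$ if and only if $G_\infty=R_\infty$.*

*Proof* Let $c$ be nonnegative on $R_\infty$, and suppose that $\inf_Rc^Tx<c_0<\inf_Cc^Tx$ for some $c_0$. Apply Lemma 3 with $\gamma=\beta$. For small $\varepsilon>0$, the vector $r'=r-\varepsilon c$ lies in $(K_\beta)_\infty$ and satisfies $c^Tr'<0$. It is thus a recession direction of the nonempty set $K_\beta\cap\{\ell\le0\}$, which lies in $R$. This contradicts the choice of $c$.

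So the two infima agree whenever $c$ is nonnegative on $R_\infty$, which proves the first claim. For every other $c$, the infima over $R$ and over $G+R_\infty$ are both $-\infty$. The two sets therefore have the same support function. □

### 3.3 Conditions for exactness

Suppose that $D=\emptyset$. By Yuan's lemma there is $\bar r$ with $Q_0(\bar r)<0$ and $Q_1(\bar r)<0$, and we choose its sign so that $\bar r\in K_\infty$. When $\pi^-(Q_\lambda)=1$, let $T_\lambda$ be the branch of $Q_\lambda$ through $\bar r$. Following the ray from $\bar x$ in direction $r$ shows that
$$r\in K_\infty,\ Q_1(r)<0\quad\Longrightarrow\quad r\in\mathcal A\subseteq G_\infty. \tag{4}$$
In particular $\bar r\in R_\infty$. Hence $K_\infty=T_0$, $(K_\beta)_\infty=T_\beta$ and $L=\operatorname{null}(Q_\beta)$.

**Lemma 4** *Suppose that $D=\emptyset$ and $\beta<1$.*

*(a) If $Q_1$ is positive somewhere on $\{Q_0=0\}$, there is $r\in K_\infty\cap\partial T_\beta$ with $Q_1(r)>0$.*

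*(b) If $Q_1$ is positive definite on $L$, no $r\in\partial T_\beta$ with $Q_1(r)>0$ belongs to $G_\infty$.*

*Proof* (a) Take $r'\in K_\infty$ with $Q_0(r')=0<Q_1(r')$. Then $Q_\beta(r')\ge0$. Let $r$ be the first zero of $Q_\beta$ on the segment from $\bar r$ to $r'$. Either $r=r'$, or $Q_0(r)<0=Q_\beta(r)$. In both cases $Q_1(r)>0$.

(b) We have $\mathcal A\subseteq T_\beta$ and $\mathcal A\cap L=\{0\}$. So $-\bar r^TQ_\beta(\cdot)$ is positive on $\mathcal A\setminus\{0\}$, and (2) applies. If $r\in G_\infty$, then $r\in\operatorname{conv}(\mathcal A\cap F)$, where $F=\mathbb R_+r+L$ is a face of $T_\beta$.

Write $F=\mathbb R_+w+L$ with $w$ orthogonal to $L$ with respect to $Q_1$. For $s\ge0$ and $v\in L$,
$$Q_1(sw+v)=s^2Q_1(w)+Q_1(v).$$
Hence $F\cap\{Q_1\le0\}$ is convex. It contains $\mathcal A\cap F$, so $Q_1(r)\le0$. □

**Theorem 2** *Each of the following conditions implies $G=R$.*

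*(i) $\beta=1$.*

*(ii) $D\ne\emptyset$.*

*(iii) $Q_1(d)<0$ for some $d\in L$.*

*(iv) Some $d\in L$ satisfies $Q_1(d)=0$, $\mathcal P_1(d,0)\neq0$ as a matrix–vector product, and $R_\infty\cap\mathbb Rd\subseteq G_\infty$.*

*(v) $Q_1\le0$ on $\{Q_0=0\}$, and the forms $Q_0,Q_1$ have no common linear factor.*

*Conversely, if $Q_0,Q_1$ have no common linear factor and $G=R$, then one of (i)–(v) holds.*

*Proof* (i) In this case $\operatorname{int}R\subseteq C$. From now on let $\beta<1$.

(ii) Let $\gamma\in D$. Then $\gamma\in E$ and $\operatorname{int}\mathcal K_\gamma$ misses $\{x_0=0\}$. Thus $K_\gamma=\{q_\gamma\le0\}$ and $\gamma\in\Lambda$. If $G\ne R$, separation and Lemma 3 give $r$ with $Q_\gamma(r)<0$, which is impossible.

(iii) and (iv). We move along lines, as in [3, 5]. It suffices to show that a dense set of points $x\in\operatorname{int}R$ lies in $G$, and we may assume $q_1(x)>0$. On the line $x+\mathbb Rd$, the function $q_\beta$ is a negative constant. Let $I$ be the component of $\{q_1\ge0\}$ on this line that contains $x$. Then $q_0<0$ on $I$, so $I\subseteq\operatorname{int}K$, and every endpoint of $I$ lies in $C$.

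Under (iii), $I$ is a segment, so $x\in G$. Under (iv), $q_1$ is affine on the line, with nonzero slope for a dense set of $x$. Then $I$ is a half-line in $R$. Its direction lies in $G_\infty$, so again $x\in G$.

(v) By (ii) we may assume $D=\emptyset$. If $Q_1<0$ on a dense subset of $\partial K_\infty$, then (4) gives
$$K_\infty=\partial K_\infty+\mathbb R_+\bar r\subseteq G_\infty.$$
Otherwise $Q_0$ and $Q_1$ both vanish on an open piece of a hypersurface, so they have a common factor. This factor is not linear, so $Q_1=tQ_0$, and $t>0$ by evaluation at $\bar r$. Then (4) again gives $K_\infty\subseteq G_\infty$. In both cases Theorem 1 yields $G=R$.

For the converse, suppose that (i)–(v) all fail. If some $d\in L$ has $Q_1(d)=0$ and $(d,0)\notin\operatorname{null}(\mathcal P_1)$, the failure of (iv) gives $G\ne R$. Otherwise $Q_1$ is positive on $L$, except in directions along which both $q_0$ and $q_1$ are constant. After projecting out those directions, $Q_1$ is positive definite on $L$. Lemma 4 then gives a vector in $R_\infty\setminus G_\infty$. □

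Once $\beta$ is known, conditions (i)–(iii) and (v) involve only the matrices. Condition (iv) is not of this kind. It concerns a single line, and it can arise only when the intersection of the two quadrics is singular at a point at infinity.

**Corollary 1** *We have $G=R$ if (3) holds. For the non-strict set, we also have $G=R$ if $\mathcal P_0$ and $\mathcal P_1$ have a common null vector $\hat e$, in particular if both constraints are homogeneous.*

*Proof* If $D=\emptyset$, then $\mathcal K_0\cap\{\mathcal P_1\le0\}$ contains a neighborhood of $(\bar r,0)$, violating (3). So (3) implies (ii).

For the second claim let $\beta<1$. Subtracting a multiple of $\hat e$, we may take $z=(d,0)$ in Lemma 2. If $Q_1(d)<0$, then (iii) holds. If $Q_1(d)=0$, then $q_1$ vanishes on $e+\mathbb Rd$. Hence $e+(R_\infty\cap\mathbb Rd)\subseteq C$, and (iv) holds. □

## 4 The hull when two inequalities do not suffice

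In this section $C$ is the non-strict set, $G\ne R$, and $R$ contains no line. When $\beta>0$, the last assumption is harmless: both $q_0$ and $q_1$ are constant along any line of $R$, so its direction can be projected out.

By Theorem 2, conditions (i)–(v) fail. By Corollary 1 and the absence of lines,
$$\operatorname{null}(\mathcal P_0)\cap\operatorname{null}(\mathcal P_1)=\{0\}. \tag{5}$$

Let $\delta$ be the largest $\lambda\in[0,1]$ with $\pi^-(Q_\lambda)=1$ and $\mathcal A\subseteq T_\lambda$. The proof of Proposition 1 shows that $\delta$ exists and that $K_\infty\cap T_\delta\subseteq T_\lambda$ for all such $\lambda$. Also $\delta\ge\beta$.

**Lemma 5** $G_\infty=K_\infty\cap T_\delta$.

*Proof* Since $R_\infty$ is pointed, (2) applies and gives one inclusion. Let $c$ be positive on $\mathcal A\setminus\{0\}$. By (4), no vector in $c^\perp$ makes both $Q_0$ and $Q_1$ negative. Lemma 1 gives $\lambda$ with $\mathcal A\subseteq T_\lambda\subseteq\{r:c^Tr\ge0\}$. So $c$ is nonnegative on $K_\infty\cap T_\delta$, which proves the other inclusion. □

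Call $p\in C$ an *anchor* if $\hat p\in\operatorname{null}(\mathcal P_\beta)$ and either $\beta>0$ or $C\subseteq p+G_\infty$. Call the pair $(q_0,q_1)$ *irreducible* if the forms $\mathcal P_0(y),\mathcal P_1(y)$ generate a prime ideal of $\mathbb C[y]$.

**Theorem 3** *Let $C$ be the non-strict set. Suppose that $G\ne R$ and that $R$ contains no line.*

*(a) If there is an anchor $p$, then $G=K\cap K_\beta\cap(p+T_\delta)$.*

*(b) If there is no anchor and $(q_0,q_1)$ is irreducible, then $G$ is not the solution set of finitely many inequalities $f_j(x)\le0$ of degree at most two. In particular, no finite system of conic quadratic inequalities in $x$ describes $G$.*

### 4.1 A third inequality

*Proof of Theorem 3(a)* Translate $p$ to the origin, so that $K_\beta=T_\beta$. If $\beta=0$, then $G=G_\infty$ and Lemma 5 applies.

Let $\beta>0$. Then $q_0(0)=q_1(0)=0$, and
$$q_0(x)=Q_0(x)-\beta b^Tx,\qquad q_1(x)=Q_1(x)+(1-\beta)b^Tx,$$
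where $b\ne0$ by (5). The vector $-b$ is an outer normal of $K$ at the origin. So $b^Tx\ge0$ on $K$, and $b^T\bar r>0$.

Let $x\in R\cap T_\delta$. If $x\in K_\infty$, then $x\in G_\infty\subseteq G$. Otherwise the ray through $x$ leaves $K$ at a point $tx$ with $t\ge1$. This point lies in $C$ by (1), so again $x\in G$.

It remains to show that $C\subseteq T_\delta$. Let $x\in C$, so that $Q_1(x)\le0$, and put $x_t=(1-t)x+t\bar r$. For $0<t\le1$ we have $Q_\beta(x_t)<0$ and $b^Tx_t>0$. If in addition $Q_1(x_t)\ge0$, then $Q_0(x_t)<0$, and the sign of $b^Tx_t$ gives $x_t\in\operatorname{int}K_\infty$. Let $\tau$ be the infimum of these $t$, with $\tau=1$ if there are none.

If $\tau=0$, then $x\in K_\infty$ and $Q_1(x)=0$, whence $b^Tx=0$. The ray through $x$ lies in $C$, so $x\in\mathcal A\subseteq T_\delta$.

If $\tau>0$, then $x_\tau\in\operatorname{int}K_\infty$. By (4), $x_t\in T_\delta$ for $t$ slightly below $\tau$. On $(0,\tau)$ both $Q_\beta(x_t)$ and $Q_1(x_t)$ are negative, hence so is $Q_\delta(x_t)$. Connectedness gives $x\in T_\delta$. □

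### 4.2 Sets with no finite description

Assume the hypotheses of Theorem 3(b). Since $\beta<1$, the forms $\mathcal P_0,\mathcal P_1$ are linearly independent. Their prime ideal contains no linear form, so it has height two and every nonzero member of the pencil is irreducible.

Also, $Q_0,Q_1$ have no common linear factor $u$. Otherwise the ideal would lie in, and hence equal, the height-two prime $(u,x_0)$. As (v) fails, $Q_1$ is positive somewhere on $\{Q_0=0\}$.

Let $V=\{x\in K:q_0(x)=q_1(x)=0\}$. Call $x\in V$ *terminal* if $\nabla q_\beta(x)\ne0$ and some $r\in R_\infty\setminus G_\infty$ has these properties:

- $K_\beta\cap(x+\mathbb Rr)$ is a face of $K_\beta$ on which $q_\beta$ vanishes;
- $Q_1(r)\ge0$ and $\nabla q_1(x)^Tr>0$.

At a terminal point, $\nabla q_0$ and $\nabla q_1$ are linearly independent. Moreover, $G\cap(x+\mathbb Rr)$ is a face of $G$ that is bounded in direction $r$. Its endpoint in that direction is extreme in $G$, so it lies in $C$ and must be $x$. Therefore
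$$x+sr\in R\setminus G\quad\text{for all }s>0. \tag{6}$$

**Lemma 6** *Some nonempty relatively open subset of $V$ consists of terminal points.*

*Proof* We first record an observation for $L=\{0\}$. By Lemma 2, $\operatorname{null}(\mathcal P_\beta)$ is then spanned by some $\hat p$ with $q_1(p)\le0$, and $K_\beta=p+T_\beta$. Suppose that
$$r\in K_\infty\cap\partial T_\beta,\qquad Q_1(r)>0,\qquad x=p+sr\in V\ \text{ for some }s>0. \tag{7}$$
Along this ray $q_1$ is strictly convex and $q_1(p)\le0=q_1(x)$, so $\nabla q_1(x)^Tr>0$. By Lemma 4(b), $x$ is terminal. So is every nearby $x'\in V$, with direction $x'-p$; here we use that $r\in\operatorname{int}K_\infty$ when $\beta>0$.

*Case 1: $\beta=0$.* Here $R=K$, so $L=\{0\}$ and $p\in C$. Translate $p$ to the origin. If some $r\in\partial K$ has $Q_1(r)>0$ and $q_1(sr)<0$ for some $s>0$, then a larger multiple of $r$ lies in $V$, and (7) holds.

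Suppose that there is no such $r$. Lemma 4(a) then forces $q_1(0)=0$. We show that the origin is the only exposed point of $G$. This gives $G=G_\infty$ and makes the origin an anchor, a contradiction.

Let $x\ne0$ be exposed, so that $x\in C$. Suppose first that $x\in\partial K$. Then $Q_1(x)\le0$, since otherwise $q_1(x/2)<0$ and $r=x$ would be a vector of the excluded kind. If $Q_1(x)<0$, then $x\in G_\infty$ by (4). If $Q_1(x)=0$, the ray through $x$ lies in $C$. Either way $2x\in G$, so $x$ is not extreme.

Suppose next that $x\in\operatorname{int}K$. Then $q_1(x)=0$. Take an affine $\ell$ that vanishes at $x$ and is positive on $C\setminus\{x\}$. The restriction of $q_1$ to $\{\ell=0\}$ has a local minimum of zero at $x$, so it is nonnegative. Lemma 1 with $M_0=M_1=\mathcal P_1$ gives $1\in E$ and $C\setminus\{x\}\subseteq K_1$. As $\pi^-(\mathcal P_1)=1$, the point $x$ is a limit of points with $q_1<0$, so $x\in K_1$ as well. Thus $\beta=1$, a contradiction.

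*Case 2: $\beta>0$.* The affine set $\Pi=\{p:\hat p\in\operatorname{null}(\mathcal P_\beta)\}$ misses $K$. Indeed, a point of $\Pi\cap\partial K$ would be an anchor by (1). If $\emptyset\ne\Pi\subseteq\operatorname{int}K$, then $\Pi$ is a single point, because $R$ contains no line. At that point $q_1>0$, contradicting Lemma 2.

If $L=\{0\}$, take $r$ from Lemma 4(a). Then $r\in\operatorname{int}K_\infty$, so the ray $p+\mathbb R_+r$ enters $K$ at some $s>0$. The entry point lies in $V$, and (7) holds.

Now let $L\ne\{0\}$. As (iii) fails, $Q_0\le0$ on $L$, so $L\subseteq K_\infty\cup-K_\infty$. Since $R$ contains no line, $L=\mathbb Rd$ with $d\in K_\infty$ and $-d\notin K_\infty$.

If $Q_0(d)<0$, every line parallel to $d$ meets $K$. Then $\Pi=\emptyset$, and Lemma 2 is contradicted. So $Q_0(d)=Q_1(d)=0$. By (5) and the failure of (iv), $d\notin G_\infty$.

Define $h(x)=-\hat x^T\mathcal P_0\binom d0$. The affine function $h$ is positive on $\operatorname{int}K$, and $q_0\ge0$ on $\{h=0\}$. Also
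$$h(x+sd)=h(x),\qquad q_0(x+sd)=q_0(x)-2s\,h(x).$$
On $\{h>0\}$, membership in $K$ is equivalent to $q_0\le0$.

We claim that $\Pi=\emptyset$. Suppose $p\in\Pi$. Then $h(p)\le0$, because $p+\mathbb Rd$ misses $K$. We find $x^*\in K_\beta$ with $h(x^*)=0<q_0(x^*)$.

- If $h(p)<0$, the hyperplane $\{h=0\}$ meets $\operatorname{int}K_\beta$. The irreducible polynomial $q_0$ does not vanish identically on it, so $x^*$ exists.
- If $h(p)=0$, take $x^*=p$. Were $q_0(p)=0$, the form $\mathcal P_0$ would vanish on the plane spanned by $\hat p$ and $(d,0)$. As $\pi^-(\mathcal P_0)=1$, this plane would contain a nonzero null vector of $\mathcal P_0$, contradicting (5).

Put $x_t=(1-t)x^*+t\bar x$ and $s_t=q_0(x_t)/(2h(x_t))$. By (1), $x_t+s_td\in C$, and $s_t\to\infty$ as $t\downarrow0$. Thus $d\in\mathcal A\subseteq G_\infty$, a contradiction. This proves the claim.

Hence $\operatorname{null}(\mathcal P_\beta)=\mathbb R(d,0)$, and every $x\in V$ with $h(x)>0$ is terminal with $r=d$. Such points exist. The boundary $\partial K_\beta$ meets $\operatorname{int}K$, since otherwise $K\subseteq K_\beta$ and $Q_1\le0$ on $\{Q_0=0\}$. Moving from a common point in direction $-d$ reaches $V$. □

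*Proof of Theorem 3(b)* Suppose that $G=\{x:f_j(x)\le0,\ j=1,\dots,m\}$. The open set $\Sigma$ from Lemma 6 is a manifold of dimension $n-2$.

If $f_j$ is not a linear combination of $q_0$ and $q_1$, its degree-two homogenization lies outside the prime ideal. Its zeros in $\Sigma$ then form a set of dimension at most $n-3$. Choose $x\in\Sigma$ at which all such $f_j$ are negative.

Near $x$, the map $(q_0,q_1)$ is a submersion, and $G$ is the preimage of a polyhedral cone in $\mathbb R^2$. Since $C\subseteq G\subseteq R$, we have
$$G=\{q_0\le0,\ q_\mu\le0\}\quad\text{near }x$$
for some $\mu\in[\beta,1]$. By (6), $\mu>\beta$.

Let $W$ be the nonempty set of points $w$ near $x$ with $q_\mu(w)=0$ and $q_0(w)<0$. Near such a point, $G=\{q_\mu\le0\}$. The affine function $\ell_w(v)=-\hat v^T\mathcal P_\mu\hat w$ defines the tangent hyperplane at $w$, so it is nonnegative on $G$ and positive at $\bar x$.

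This supporting hyperplane misses $\operatorname{int}G$, so $q_\mu\ge0$ on it near $w$. On the hyperplane, $q_\mu(v)$ is a quadratic form in $v-w$, so it is nonnegative throughout. By Lemma 1, $\mu\in E$, and every $v\in C$ with $\ell_w(v)>0$ lies in $K_\mu$.

Finally, suppose that $v\in C$ has $\ell_w(v)=0$ for all $w\in W$. Since $q_\mu$ is irreducible, $W$ lies in no hyperplane. Hence $\hat v\in\operatorname{null}(\mathcal P_\mu)$, and again $v\in K_\mu$. So $\mu\in\Lambda$, contradicting $\mu>\beta$. □

For a pencil with distinct eigenvalues, the results take a simple form.

**Corollary 2** *Let $C$ be the non-strict set and $n\ge3$. Suppose that the binary form $\det(s\mathcal P_0+t\mathcal P_1)$ has $n+1$ distinct projective roots over $\mathbb C$. If one of (i), (ii), (iii), (v) holds, then $G=R$. Otherwise no finite system of conic quadratic inequalities in $x$ describes $G$.*

*Proof* The two quadrics meet in a smooth complete intersection [7] of positive dimension. It is connected, so the pair is irreducible. In particular $Q_0,Q_1$ have no common linear factor.

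Suppose that the four conditions fail. As the roots are simple, $\operatorname{null}(\mathcal P_\beta)$ is spanned by a vector $z$ with $\mathcal P_1(z)\ne0$. By Lemma 2, $\mathcal P_1(z)<0$. Since (iii) fails, we may take $z=\hat p$, and $L=\{0\}$. So (iv) fails, $G\ne R$, and $R$ contains no line.

If $\beta>0$, then $q_0(p)>0$ and $p\notin C$. If $\beta=0$, Lemma 4 gives $r\in K_\infty\setminus G_\infty$, and $p+sr\in C$ for small $s>0$. In neither case is there an anchor, so Theorem 3(b) applies. □

## 5 Illustrative examples and comparison with earlier characterizations

Whenever a relaxation from Section 2.2 is exact, so is $R$, by Proposition 1. The first three examples give hulls that those results do not establish. All sets below are non-strict.

*Example 1 (an isolated point)* Let $K$ be the ball $\|x-(0,0,1)\|_2\le1$, and let $q_1=x_1^2+2x_2^2-2x_3^2+2x_3$. The origin is isolated in $C$, so the topological assumption of [6] fails. Here $E=[0,1]$, but the origin leaves $K_\lambda$ for $\lambda>1/2$. So $\beta=1/2$, and (ii) gives
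$$G=K\cap\Big\{\sqrt{2x_1^2+3x_2^2}\le x_3\Big\}.$$
Condition 4 of [3] fails because $q_1(0)=0$.

*Example 2 (a stronger relaxation)* Let $K=\{\sqrt{x_1^2+x_2^2+1}\le x_3\}$ and $q_1=2x_1^2-x_2^2+3x_3^2-7$. Then $E=[0,\frac18]\cup[\frac14,\frac12]$. Both [3] and [6] use $\lambda=1/8$ and obtain the unbounded set $K\cap\{9x_1^2+6x_2^2\le4x_3^2\}$. In contrast, $\beta=1/2\in D$, and (ii) gives the bounded set
$$G=K\cap\{3x_1^2+2x_3^2\le6\}.$$

*Example 3 (three inequalities)* Let $K=\{\sqrt{x_1^2+x_2^2+1}\le x_3+1\}$ and $q_1=6x_1^2+x_2^2-2x_3^2+4x_3$. Then $\beta=1/3$, $\delta=1$, and the origin is an anchor. The point $(1,0,\sqrt2)$ lies in $R$ but violates $\sqrt{6x_1^2+x_2^2}\le\sqrt2\,x_3$, which is valid for $C$. Theorem 3(a) gives
$$G=K\cap\Big\{\sqrt{8x_1^2+3x_2^2}\le2x_3\Big\}\cap\Big\{\sqrt{6x_1^2+x_2^2}\le\sqrt2\,x_3\Big\}.$$

*Example 4 (no finite description)* Take $K$ from Example 2 and $q_1=4x_1^2+2x_2^2-x_3^2-1$. The determinant of the pencil is $-(s+4t)(s+2t)(s+t)(s-t)$. We have $\beta=1/2$, $D=\emptyset$ and $L=\{0\}$. At $r=(1,0,1)$ we have $Q_0(r)=0<Q_1(r)$.

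By Corollary 2, no finite system of conic quadratic inequalities describes $G$. Nevertheless, Theorem 1 shows that $R=K\cap\{5x_1^2+3x_2^2\le2x_3^2\}$ gives the exact infimum of $x_3-tx_1$ whenever $|t|\le\sqrt{5/2}$.

We close with two examples from [6]. In its Example 3, the form $Q_1$ is negative semidefinite and shares no factor with $Q_0$. Condition (v) therefore certifies the hull, which [6, Corollary 2] could not do. Unlike the second alternative in Condition 5 of [3], condition (v) also allows $Q_1$ to be positive inside $R_\infty$.

The non-homogeneous set of its Example 6 is $\{|x_1|\le x_2,\ x_1(x_2-1)\le0\}$. It has $\beta=0$ and no anchor, and $G=\{|x_1|\le x_2,\ x_1\le1\}$ differs from $R=K$. Thus irreducibility cannot simply be dropped from Theorem 3(b).
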